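\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\ER}{\operatorname{ER}}

\title{Optimistic Rehearsal for General Risk Measures\\
in Bandits and Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

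\begin{abstract}
Risk-aware bandits and Markov decision processes (MDPs) have mostly been analysed one criterion at a time. We determine the minimax regret for entire classes of criteria. Let $\Phi$ be any class of bounded statistics of an episode, and let the risk and the constraints be arbitrary, possibly non-convex, Lipschitz functions of their expectations. With $S$ states, $A$ actions and horizon $H$, the minimax regret of the hardest such problem over $n$ episodes is, up to logarithmic factors, $n$ times the Rademacher complexity of $\Phi$ on $\lceil n/(SAH)\rceil$ points. This holds for every $n$. In particular, $d$ objectives or constraints cost a factor of only $\sqrt{\log d}$ over the risk-neutral rate, even when errors may not cancel across episodes. We also show that exact Thompson sampling can miss the optimal rate by a factor of $\sqrt S$, already for a convex risk measure built from the mean and the entropic risk.
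\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly selects one of several unknown distributions and sees a sample from it. An episodic MDP adds dynamics: each round consists of $H$ decisions, and each decision affects the state in which the next one is taken. When the goal is a large expected reward, the price of learning is well understood in both models.

Applications often ask for something else. An investor cares about tail losses, about drawdowns, or about the joint law of several positions. A clinical protocol must keep many different side effects rare at the same time. Such criteria are nonlinear in the law of the outcome. They usually have no Bellman equation, and their optimal policies may need both memory and randomisation.

\citet{ang} studied Thompson sampling for Gaussian bandits under the entropic risk. They ended by asking for a framework that covers general risk measures and broader models, and that shows whether Thompson sampling is preferable to optimism. We address both questions in the minimax sense, for bounded statistics and tabular MDPs. The answer to the first is that optimising a risk over $n$ episodes is as hard as estimating the underlying expectations from $n/(SAH)$ independent samples. The answer to the second is that an optimistic algorithm attains this rate, while exact Thompson sampling in general does not.

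\subsection{Related Work}

For bandits, \citet{zhu} and \citet{baudry} analysed Thompson sampling under mean-variance and conditional value-at-risk (CVaR). \citet{changtan} and \citet{chang} considered instance-dependent regret for classes of continuous risk functionals. For MDPs, \citet{fei} bounded the regret under the entropic risk, and \citet{essakine} obtained tight bounds for identifying a good policy. \citet{bastani} treated spectral risk measures. \citet{wang} and \citet{ychen} found the leading-order regret for CVaR. \citet{chen} proved $\sqrt n$ regret for all risk measures that are Lipschitz in the Kolmogorov distance, with a factor given by the complexity of the whole model or function class. In the risk-neutral case, \citet{zhang} attained the minimax rate $\sqrt{SAH^3n}$ without a burn-in period, and \citet{goo} showed that exact Thompson sampling attains it to leading order under every prior.

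For constrained MDPs, \citet{efroni} and \citet{stradi} bounded regret and violation without cancellation across episodes. In the worst case their bounds grow at least like $S$, against $\sqrt S$ in the lower bound. \citet{vaswani} obtained optimal rates for one constraint when a simulator is available.

The closest results are those of \citet{chen} and the vector-valued results of \citet{yu} and \citet{mj}. For $d$ reward coordinates and Euclidean error, the last two papers pay a factor $\min\{d,S\}$ in the number of episodes, along with additional powers of $H$. We remove these factors and identify the quantity that takes their place in general.

Our proofs use several known ideas. Matching expectations through a game between a planner and an online learner goes back to \citet{syed} and \citet{miryoosefi}. Running one learner on queues of samples gathered by another appears in \citet{joulani} and \citet{mandel}. We also use state augmentation \citep{bauerle}, optimistic pseudo-observations \citep{riou}, bonuses inversely proportional to the count \citep{lee}, and Maurey's sampling argument \citep{pisier}. The union bound over profiles of visit counts is due to \citet{zhang}.

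\subsection{Contributions}
\begin{itemize}
\item \textbf{TOR algorithm:} We introduce Targeted Optimistic Rehearsal (TOR). It chooses an optimistic target law, learns to imitate it by replaying stored transitions, and only then acts. It needs neither convexity of the risk nor strict feasibility of the constraints.

\item \textbf{Matching regret bounds:} For every class $\Phi$ and every $n$, we give upper and lower bounds that agree up to logarithmic factors. To our knowledge they give the first minimax-optimal rates for MDPs with many constraints, with Euclidean vector objectives, and with risks of a multivariate return. The main new tool is a potential function that controls the variance along an episode at all scales of a chaining argument at once.

\item \textbf{A limit of Thompson sampling:} We exhibit a law-invariant convex risk measure for which exact Thompson sampling loses a factor of $\sqrt S$.
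\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} describes TOR. The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:outline} explains the arguments. Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~A.

\section{Problem formulation}\label{sec:problem}

We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$, and $Ff$ for the integral of $f$ under a measure $F$. The letters $C,c$ denote positive universal constants.

An episode starts in a fixed state and lasts $H$ steps. At step $h$ the learner is in one of $S$ states and takes one of $A$ actions. The \emph{triple} $i_h=(h,s_h,a_h)$ then produces $z_h=(s_{h+1},o_h)$ from an unknown law $P_{i_h}$. Here $o_h$ is an observation, such as a vector of rewards, from a finite set of any size. There are $N=SAH$ triples. A bandit is the case $S=H=1$.

\begin{definition}
A \emph{monitor} consists of finite sets $\cX$ and $\cY$, an initial memory $x_0\in\cX$, an update rule $(x_h,y_h)=\Gamma(i_h,x_{h-1},z_h)\in\cX\times\cY$, and weights $\alpha_1,\dots,\alpha_H\ge0$ with sum one. All of these are known. The \emph{outcome law} of a policy $\pi$ is the law $G^\pi$ on $\cY$ given by
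\[
G^\pi f=\EE^\pi\sum_{h=1}^H\alpha_hf(y_h).
\]
\end{definition}

Two cases are the main ones. If $x_h=y_h$ is the running total of the rewards and $\alpha_H=1$, then $G^\pi$ is the law of the return. The memory can also track quantities such as the drawdown. If $|\cX|=1$, $y_h=o_h$ and $\alpha_h=1/H$, then the mean of $G^\pi$ is the vector of expected average rewards.

Policies may use the history of the episode and may randomise, also at its start. Every policy has the same outcome law as a randomised policy that depends only on $(h,s_h,x_{h-1})$ \citep[Theorem 5.5.1]{puterman}. We call such policies \emph{Markov}.

Fix a class $\Phi$ of functions from $\cY$ to $[0,1]$, and put
\[
d_\Phi(F,G)=\sup_{f\in\Phi}|Ff-Gf|.
\]
To exclude degenerate cases we assume that some member of $\Phi$ takes both values $0$ and $1$; one such function can always be added. The learner is given a \emph{risk} $\rho$ and a \emph{constraint} $\chi$. Both are real functions of a law on $\cY$, and our only assumption is that they are $1$-Lipschitz for $d_\Phi$. Several constraints are combined by taking their maximum, and $\chi=0$ means that there is none.

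Assume that some policy is feasible, and let $\rho^*=\min\{\rho(G^\pi):\chi(G^\pi)\le0\}$. The \emph{regret} of a learner that plays $\pi_1,\dots,\pi_n$ is
\[
\cR_n=\EE\sum_{t=1}^n\Big[\big(\rho(G^{\pi_t})-\rho^*\big)^++\chi(G^{\pi_t})^+\Big].
\]
Each episode is charged separately, so a cautious episode cannot compensate for a reckless one.

Throughout, $m=\lceil n/N\rceil$ and $L=\log(3Nn|\cX|)$. Let $\mathcal N(\delta)$ be the smallest size of a $\delta$-net of $\Phi$ in the supremum norm, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We measure the size of $\Phi$ by
\begin{align*}
\Rad_m(\Phi)&=\max_{y_1,\dots,y_m\in\cY}\EE\sup_{f\in\Phi}\Big|\frac1m\sum_{p=1}^m\sigma_pf(y_p)\Big|,\\
e_m(\Phi)&=\inf\big\{\eps\ge m^{-1/2}:\ \log\mathcal N(\delta)\le m\eps^2/\delta^2\text{ for all }\delta\ge\eps\big\}.
\end{align*}
These agree up to a factor $C\log(3m|\cY|)$, by Lemma~\ref{lem:complexity}.

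\section{The TOR Algorithm}\label{sec:alg}

If $e_m(\Phi)\ge1/2$, every algorithm satisfies our upper bound, because $\cR_n\le2n$. Otherwise choose the integer $J\ge1$ for which $\eps=2^{-J}$ lies in $(e_m,2e_m]$. Then
\begin{equation}\label{eq:basic}
m\eps^2\ge1,\qquad J\le L,\qquad Nm\le2n.
\end{equation}

\paragraph{Tests.} For $f\in\Phi$ and $j\in[J]$, let $f_j$ be a nearest point to $f$ in a smallest $2^{-j}$-net, and let $f_0=0$. Define $\cG_j=\{\pm(f_j-f_{j-1})/3:f\in\Phi\}$. Then
\begin{gather}
\|g\|_\infty\le2^{-j}\quad(g\in\cG_j),\qquad \log|\cG_j|\le3m\eps^24^j,\label{eq:dict}\\
d_\Phi(F,G)\le2\eps+3\sum_{j=1}^J\max_{g\in\cG_j}(Fg-Gg).\label{eq:chain}
\end{gather}

\paragraph{Rehearsals.} Each real visit to a triple $i$ appends its result $z$ to a table for $i$. A \emph{rehearsal} is a simulated episode that takes its transitions from these tables. Let $K=\lceil8L\rceil$, and let $v_i$ count the visits to $i$ in all rehearsals so far. Each of the first $K$ such visits causes the rehearsal to be \emph{abandoned}. Visit number $K+p$ reads entry $p$ of the table, so no entry is replayed twice. If that entry has not yet been collected, TOR \emph{stalls} and plays arbitrarily from then on.

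\paragraph{The model.} The \emph{level} of $i$ is $0$ if $v_i<K$. Otherwise it is the integer $\ell$ with $2^{\ell-1}K\le v_i<2^\ell K$. Put $T_0=0$ and $T_\ell=(2^{\ell-1}-1)K$ for $\ell\ge1$. In the model, a triple at level $\ell$ kills the episode with probability
\[
\kappa_i=\frac{\beta}{T_\ell+\beta},\qquad \beta=70Lm\eps.
\]
Otherwise it draws $z$ from the empirical law $\hat P_i$ of the first $T_\ell$ entries of its table. Rehearsals have already read these entries. If $T_\ell=0$, then $\kappa_i=1$ and $\hat P_i$ is not needed.

Let $\kappa(\pi)$ be the probability that $\pi$ is killed. Let $\tilde G^\pi f$ be the expectation in the model of $\sum_h\alpha_hf(y_h)$, summed over the steps survived. A law $F$ on $\cY$ is \emph{plausible} if some Markov policy $\pi$ satisfies
\begin{equation}\label{eq:plausible}
Fg\le\tilde G^\pi g+\eps+2\kappa(\pi)\qquad\text{for all }g\in\cG_1\cup\dots\cup\cG_J.
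\end{equation}
The plausible laws form a compact set. It is nonempty, since any law that dominates some $\tilde G^\pi$ as a measure is plausible.

\paragraph{Planning.} For a utility $U:\cY\to[0,1]$, set $V_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V_h(s,x)=\max_a\Big\{\kappa_i+(1-\kappa_i)\hat P_i\big[\alpha_hU(y)+V_{h+1}(s',x')\big]\Big\}.
\end{equation}
Here $i=(h,s,a)$, the average is over $z=(s',o)$, and $(x',y)=\Gamma(i,x,z)$. The \emph{greedy policy} takes a maximising action at every $(h,s,x)$. The initial value is $\tilde V(U)=\max_\pi\{\tilde G^\pi U+\kappa(\pi)\}$.

TOR keeps a probability vector $w_j$ on each $\cG_j$, which favours the tests on which it is falling short of its target. Algorithm~\ref{alg:round} turns these weights into a utility with a short description at every scale.

\begin{algorithm}[ht]
\caption{$\mathrm{Round}(w_1,\dots,w_J)$}\label{alg:round}
\begin{algorithmic}[1]
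\STATE For each $j\in[J]$, draw $g_{j,1},\dots,g_{j,4^{J-j}}$ independently from $w_j$
\STATE Set $\hat u_0=0$ and $\hat u_k=\sum_{j\le k}4^{j-k}\sum_{p\le4^{k-j}}g_{j,p}$ for $k\in[J]$
\STATE Let $U_k$ be the function $2^{-k-1}+(\hat u_k-\hat u_{k-1})/(30L)$, clipped to $[0,2^{-k}]$
\STATE Return $U=U_1+\dots+U_J$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Targeted Optimistic Rehearsal (TOR)}\label{alg:tor}
\begin{algorithmic}[1]
\WHILE{fewer than $n$ real episodes have been played}
\STATE Open a block $b$, build the model from the current levels, and make each $w_j$ uniform
\STATE Let the target $F$ minimise $\rho$ among plausible laws with $\chi\le0$; if there are none, take any plausible law
\REPEAT
\STATE Draw $U=\mathrm{Round}(w_1,\dots,w_J)$ and rehearse its greedy policy
\STATE Unless the rehearsal was abandoned, set $\xi=\sum_h\alpha_h\delta_{y_h}$, multiply each $w_j(g)$ by $\exp(\eps4^j(Fg-\xi g))$, and normalise each $w_j$
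\UNTIL{a level has changed, or $b$ has $m$ rehearsals, or there have been $n$ rehearsals in all}
\STATE Play the uniform mixture of the $|b|$ rehearsed policies for $16|b|$ real episodes, stopping after episode $n$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Regret Bound for TOR and Lower Bounds}\label{sec:results}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every monitor, every class $\Phi$, all $1$-Lipschitz $\rho$ and $\chi$, every feasible MDP and every $n$,
\[
\cR_n(\mathrm{TOR})\le CL^5\,n\,e_m(\Phi).
\]
Consequently $\cR_n(\mathrm{TOR})\le CL^5\log(3m|\cY|)\,n\Rad_m(\Phi)$.
\end{theorem}

The first consequence concerns vector rewards. We state it in the usual scale, in which each step contributes up to one unit.

\begin{corollary}[Many Objectives and Constraints]\label{cor:many}
Let the risk and the constraint be functions of the expected total reward vector.
\begin{enumerate}
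\item[(a)] If the rewards are random vectors in $[0,1]^d$ with unknown laws, and both functions are $1$-Lipschitz in the maximum norm, then
\[
\cR_n(\mathrm{TOR})\le C\log^5(3SAHn)\sqrt{SAH^3n\log(ed)}.
\]
\item[(b)] If the rewards are known vectors in the unit ball of a Hilbert space, and both functions are $1$-Lipschitz in its norm, then $\cR_n(\mathrm{TOR})\le C\log^6(3SAHn)\sqrt{SAH^3n}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) includes constrained MDPs with $d-1$ constraints. Up to logarithms, both bounds equal the lower bound $c\sqrt{SAH^3n}$ for a single reward without constraints \citep{domingues}. The policies played are mixtures of deterministic Markov policies. Returning the policy of a uniformly random episode gives expected excess risk plus violation $\cR_n/n$. Accuracy $\delta$ therefore takes $\tilde O(SAH^3/\delta^2)$ episodes.
\end{remark}

We now turn to lower bounds. Call a monitor \emph{faithful} if $\alpha_H=1$, the possible observations include the elements of $\cY$ and a null symbol, and $y_H=y$ whenever one observation in the episode equals $y$ and the others are null. The running total is faithful.

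\begin{theorem}[Lower Bound]\label{thm:lower}
Let $A\ge2$. Suppose that $S\ge2$ and $H\ge2\lceil\log_AS\rceil$, or that $S=H=1$. For every faithful monitor, every $\Phi$ and every $n$, there is a $1$-Lipschitz risk $\rho$ such that, with $\chi=0$, every algorithm satisfies
\[
\cR_n\ge\frac{c\,n\Rad_m(\Phi)}{\log^2(3m|\cY|)}
\]
on some MDP.
\end{theorem}

\begin{remark}
Under these conditions, the minimax regret of the hardest $1$-Lipschitz risk is
\[
\tilde\Theta\big(n\Rad_{\lceil n/(SAH)\rceil}(\Phi)\big),
\]
where the notation hides powers of $\log(3Nn|\cX||\cY|)$. Standard values of the Rademacher complexity give the following rates, each capped at $n$. In the first two rows, $d$ is fixed and the rewards are nonnegative vectors on a grid of mesh $1/(Hn)$.
\begin{center}
\begin{tabular}{lll}
\hline
Outcome & Metric $d_\Phi$ & Minimax regret\\\hline
return in $[0,1]^d$ & Kolmogorov & $\sqrt{SAHn}$\\
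return in $[0,1]^d$ & Wasserstein-1 & $n\,(SAH/n)^{1/\max\{d,2\}}$\\
any & events of VC dimension $V\ge1$ & $\sqrt{VSAHn}$\\
any & total variation & $\sqrt{|\cY|SAHn}$\\\hline
\end{tabular}
\end{center}
The first row gives the optimal dependence on $S$, $A$ and $H$ for the class of \citet{chen}. A particular risk may be easier than the hardest one in its class. For a single CVaR or entropic risk, the specialised analyses cited above have a better dependence on the risk parameter than the Lipschitz constant gives.
\end{remark}

Finally, consider \emph{exact Thompson sampling}. In each episode it draws an MDP from the posterior and plays a policy that minimises $\rho$ in the drawn MDP. Recall the entropic risk $\ER_\gamma(X)=\gamma^{-1}\log\EE e^{-\gamma X}$ of a return $X$.

\begin{theorem}[Lower Bound for Thompson Sampling]\label{thm:ts}
Let $H=3$, let $S=A\ge40$ be even, and let $n\ge S^3$. There are a number $c_1$ and a prior on MDPs with returns in $[0,1]$ such that, for the law-invariant convex risk measure
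\[
\rho(X)=\max\{-\EE X,\ \ER_1(X)-c_1\},
\]
exact Thompson sampling has Bayesian regret at least $c\sqrt S\cdot\sqrt{SAHn}$, however it breaks ties. On each of these MDPs, TOR has regret at most $CL^5\sqrt{SAHn}$.
\end{theorem}

\section{Proof Outlines for Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:ts}}\label{sec:outline}

Theorem~\ref{thm:upper}: With high probability the optimal outcome law is always plausible, so the target is feasible and has risk at most $\rho^*$. It remains to show that the average rehearsed law of each block is close to its target. Exponential weights reduce this to showing that the planner does not overestimate the utilities it is given.

These utilities depend on the data from which the model was built. A union bound over all of them is too expensive, and chaining separately at each step loses a power of $H$. We compare the value function $W$ for the utility $U$ with the value function $W^k$ for $U_1+\dots+U_k$. The difference $D^k=W-W^k$ lies in $[0,2^{-k}]$, and under the greedy policy for $U$ it is a submartingale in the empirical model. Its variance over an \emph{entire} episode should therefore be of order $4^{-k}$, which offsets the entropy at scale $k$. The potential
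\[
W+\eps W^2+\eps\sum_k4^k(D^k)^2
\]
makes this work under the true transitions, with no lower-order term. Lastly, playing each mixture sixteen times as long as it was rehearsed refills the tables faster than rehearsals consume them.

\medskip\noindent
Theorem~\ref{thm:lower}: We embed a bandit with about $N$ arms. The arms are perturbations of the uniform law on a set shattered by $\Phi$, and an arm is good if its perturbation belongs to a fixed random code. About $m$ samples of an arm do not reveal whether it is good.

\medskip\noindent
Theorem~\ref{thm:ts}: The risk is minimised by taking a gamble with a specific probability. The optimal policy of a drawn MDP reaches this probability by relying on fine details of one transition law. In the true MDP these details are different. There are $SA$ such laws, each with $S/2$ unknown signs.

\section{Conclusion}\label{sec:conc}

We have characterised the minimax regret of risk-aware learning in bandits and tabular MDPs by a quantity from supervised learning. The characterisation covers non-convex risks, multivariate outcomes and any number of constraints. It also shows that the optimality of exact Thompson sampling does not carry over from the mean to general risk measures.

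We have not optimised the logarithmic factors, and we do not treat unbounded statistics or instance-dependent constants. Choosing the target requires minimising $\rho$ over a polytope subject to $\chi\le0$. This is a linear program for a constrained MDP, but it can be hard in general. It would also be interesting to know whether risks that are convex in the outcome law admit smaller regret when $\Phi$ is very large.

\appendix
\section*{Appendix A.}

We generate in advance an infinite table of independent draws from $P_i$ for each triple $i$. The $p$-th real visit to $i$ reveals entry $p$. On the same tables we define the \emph{ideal} rehearsal process, which runs the blocks of Algorithm~\ref{alg:tor} for exactly $n$ rehearsals and may read entries that are not yet revealed. TOR agrees with it until TOR stalls or finishes.

The ideal process does not depend on the real episodes. Given its own past, each entry that it reads is therefore a fresh draw from $P_i$. All statements about rehearsals below refer to this process and its filtration. For the analysis only, we complete each abandoned rehearsal with additional independent draws from the true MDP, which do not count as visits.

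For rehearsal $r$, let $F^{(r)}$ be the target, $U^{(r)}$ the utility, and $G^{(r)}$ the true outcome law of the greedy policy. Using the weights at the start of this rehearsal, put
\[
u^{(r)}=\sum_{j=1}^J\sum_{g\in\cG_j}w_j(g)\,g.
\]
For a block $b$, let $F_b$ be its target and $G_b=|b|^{-1}\sum_{r\in b}G^{(r)}$. This is the outcome law of the mixture played after $b$. Levels never exceed $\bar\ell=\lfloor2L\rfloor$. Hence there are at most $N\bar\ell+N+1\le CNL$ blocks. At most $NK$ rehearsals are abandoned.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi^*$ be an optimal feasible Markov policy. By Lemmas~\ref{lem:supply} and \ref{lem:optimism} below, with probability at least $1-2/n$ there is no stall and $G^{\pi^*}$ is plausible in every block. On this event $\rho(F_b)\le\rho^*$ and $\chi(F_b)\le0$, so a real episode after block $b$ costs at most $2d_\Phi(F_b,G_b)$. No episode costs more than $2$. Thus
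\[
\cR_n\le4+32\,\EE\sum_b|b|\,d_\Phi(F_b,G_b).
\]
Lemmas~\ref{lem:hedge}, \ref{lem:round} and \ref{lem:plan}, applied in this order, give
\begin{align*}
\EE\sum_b|b|\,d_\Phi(F_b,G_b)
&\le3\,\EE\sum_r(F^{(r)}-G^{(r)})u^{(r)}+CL^2n\eps\\
&\le90L\,\EE\sum_r\big(\tilde V(U^{(r)})-G^{(r)}U^{(r)}\big)+CL^2n\eps\ \le\ CL^5n\eps.
\end{align*}
Since $n\eps\ge1$ and $\eps\le2e_m$, the first bound follows. The second follows from Lemma~\ref{lem:complexity}.
\end{proof}

\begin{lemma}\label{lem:supply}
TOR stalls with probability at most $1/n$.
\end{lemma}
\begin{proof}
For adapted indicators $I_t$ with conditional means $p_t$, the processes $\exp\sum_t(I_t-2p_t)$ and $\exp\sum_t(p_t/2-I_t)$ are supermartingales. By Ville's inequality, each ever exceeds $e^{3L}$ with probability at most $e^{-3L}$. For each triple $i$, apply the first to its rehearsed visits, in the rehearsal filtration. Apply the second to its real visits, in the real filtration. The total failure probability is at most $2Ne^{-3L}\le1/n$. Suppose that there is no failure.

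Consider the start of a block, before any stall. Let $\lambda_i$ be the sum, over earlier rehearsals, of the probability that the rehearsed policy visits $i$ in the true MDP. Abandoning a rehearsal only removes visits, so $v_i\le2\lambda_i+3L$. The real visit probabilities add up to $16\lambda_i$. Hence the table of $i$ has at least $8\lambda_i-3L\ge4v_i-15L$ revealed entries.

If $i$ has level $0$, the block reads none of its entries. Otherwise $v_i\ge8L$, so at least $2v_i$ entries are revealed. The block ends once the level of $i$ changes, so it reads no entry beyond number $2v_i$.
\end{proof}

\begin{lemma}\label{lem:optimism}
Fix a Markov policy $\pi$. With probability at least $1-1/n$, the law $G^\pi$ is plausible for every vector of levels.
\end{lemma}
\begin{proof}
Fix $g\in\cG_j$ and put $\lambda=\eps4^{j-1}$, so that $\lambda2^{-j}\le1/4$. For a partial trajectory, let $W$ be the part of $\sum_h\alpha_hg(y_h)$ already accrued, plus the expected remainder under $\pi$ in the true MDP. Then $|W|\le2^{-j}$, and initially $W=G^\pi g$.

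When triple $i$ is used with memory $x$, the result $z$ changes $W$ by an amount $Y(z)$. The function $Y$ depends only on $(i,x,g)$, and it satisfies $P_iY=0$ and $|\lambda Y|\le1/2$. For $\varphi(w)=w+\lambda w^2$,
\[
\lambda\big(\varphi(W+Y)-\varphi(W)\big)=Z_a:=a\lambda Y+\lambda^2Y^2,\qquad a=1+2\lambda W\in[\tfrac12,\tfrac32].
\]
We have $|Z_a|\le2|\lambda Y|\le1$ and $P_iZ_a=\lambda^2P_iY^2$. Therefore
\[
P_ie^{-Z_a/4}\le1-P_iZ_a/4+P_iZ_a^2/16\le1.
\]
At a level $\ell\ge2$, Markov's inequality gives $\hat P_iZ_a\ge-4t/T_\ell$ with probability at least $1-e^{-t}$.

Take $t=\log|\cG_j|+5L$, and a union bound over $j,g,i,x,\ell$ and $a\in\{1/2,3/2\}$. The failure probability is at most $4L^2N|\cX|e^{-5L}\le1/n$. Intermediate values of $a$ follow by linearity. By \eqref{eq:basic} and \eqref{eq:dict}, $4t/\lambda\le48m\eps+20L/\eps\le\beta$.

On this event, run $\pi$ in the model and freeze $W$ when the episode is killed. Drawing an action does not decrease the mean of $\varphi(W)$, by convexity. Using triple $i$ decreases it by at most $(1-\kappa_i)\beta/T_\ell=\kappa_i$ if $\ell\ge2$, and not at all if $\ell\le1$. The expected sum of the $\kappa_i$ along the episode is $\kappa(\pi)$. Writing $\tilde\EE$ for expectation in the model, we get
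\[
G^\pi g-\kappa(\pi)\le\tilde\EE\varphi(W_{\rm end})\le\tilde\EE W_{\rm end}+\eps/4\le\tilde G^\pi g+\kappa(\pi)+\eps/4.
\]
This implies \eqref{eq:plausible}.
\end{proof}

\begin{lemma}\label{lem:hedge}
We have $\displaystyle\EE\sum_b|b|\,d_\Phi(F_b,G_b)\le3\,\EE\sum_r(F^{(r)}-G^{(r)})u^{(r)}+CL^2n\eps$.
\end{lemma}
\begin{proof}
Fix $j$ and a block $b$, and put $\lambda=\eps4^j$. Let $\xi^{(r)}=\sum_h\alpha_h\delta_{y_h}$ for the completed rehearsal $r$, and let $u_j^{(r)}$ be the $j$-th summand of $u^{(r)}$.

Exponential weights with rate $\lambda$, over at most $m$ rounds with gains in an interval of length $D$, has regret at most $\lambda^{-1}\log|\cG_j|+\lambda mD^2/8$ \citep[Theorem 2.2]{cbl}. Here $D=4\cdot2^{-j}$, so the regret is at most $5m\eps$. If $a_b$ rehearsals of the block were abandoned, it follows that
\[
\max_{g\in\cG_j}\sum_{r\in b}(F_b-\xi^{(r)})g\le\sum_{r\in b}(F_b-\xi^{(r)})u_j^{(r)}+5m\eps+2a_b.
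\]
The variables $(\xi^{(r)}-G^{(r)})g$ are martingale differences, each with conditional range at most $2^{1-j}$. The block ends at a stopping time within $m$ rehearsals. By Hoeffding's lemma and optional stopping, conditionally on the past at the start of the block,
\[
\EE\max_{g\in\cG_j}\sum_{r\in b}(\xi^{(r)}-G^{(r)})g\le\frac{\log|\cG_j|}{\lambda}+\frac{\lambda m4^{-j}}2\le4m\eps.
\]
Add the two inequalities, and sum over $j$ and over the at most $CNL$ blocks. We have $\EE\,\xi^{(r)}u^{(r)}=\EE\,G^{(r)}u^{(r)}$ and $\sum_ba_b\le NK$. The claim now follows from \eqref{eq:chain} and \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:round}
For every $r$,
\[
\EE(F^{(r)}-G^{(r)})u^{(r)}\le30L\Big(\EE\big[\tilde V(U^{(r)})-G^{(r)}U^{(r)}\big]+4\eps\Big).
\]
\end{lemma}
\begin{proof}
Drop the superscript, and condition on the past before the call to Round. Put $\bar U=1/2+u/(30L)$, which takes values in $[0,1]$.

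Fix $y\in\cY$. The mean of $\hat u_k(y)$ is within $2^{-k}$ of $u(y)$. Also, $\hat u_k(y)$ is a sum of independent terms whose squared bounds add up to
\[
\sum_{j\le k}4^{k-j}\big(4^{j-k}2^{-j}\big)^2=k4^{-k}.
\]
By Hoeffding's inequality, with probability at least $1-2Je^{-8L}$,
\[
|\hat u_k(y)-u(y)|\le5L2^{-k}\qquad\text{for }0\le k\le J.
\]
In that case no clipping occurs at $y$. Then $U(y)=(1-\eps)/2+\hat u_J(y)/(30L)$, and so $|U(y)-\bar U(y)|\le\eps$.

Every $G^\pi$ is dominated by the sum over $(i,x)$ of the laws of the output $y$ under $P_i$. This measure has mass $N|\cX|$ and does not depend on the draws in Round. The same holds for $\tilde G^\pi$, with $\hat P_i$ in place of $P_i$. Hence
\[
\zeta:=\sup_\pi G^\pi|U-\bar U|+\sup_\pi\tilde G^\pi|U-\bar U|
\quad\text{satisfies}\quad
\EE\zeta\le2\eps+4N|\cX|Je^{-8L}\le3\eps.
\]

Let $\pi$ be a policy that satisfies \eqref{eq:plausible} for $F$. Then $Fu\le\tilde G^\pi u+J(\eps+2\kappa(\pi))$, and $\tilde G^\pi$ has mass at least $1-\kappa(\pi)$. Together these give $F\bar U\le\tilde G^\pi\bar U+\kappa(\pi)+\eps$. Therefore
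\[
\frac{(F-G)u}{30L}=F\bar U-G\bar U\le\tilde V(U)-GU+\eps+\zeta.\qedhere
\]
\end{proof}

\begin{lemma}[Upper bounding the planning error]\label{lem:plan}
We have
\[
\EE\sum_{r=1}^n\big(\tilde V(U^{(r)})-G^{(r)}U^{(r)}\big)\le CL^4n\eps.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: increments of the value function.} Fix a vector of levels and a possible output $(U_1,\dots,U_J)$ of Round. For $0\le k\le J$, let $V^k$ solve \eqref{eq:bellman} with the utility $U_1+\dots+U_k$, which is zero for $k=0$. For a triple $i$ at step $h$ and a memory $x$, define functions of $z$, in the notation of \eqref{eq:bellman}, by
\[
\Delta_0=V^0_{h+1}(s',x'),\qquad
\Delta_k=\alpha_hU_k(y)+(V^k_{h+1}-V^{k-1}_{h+1})(s',x')\quad(k\ge1).
\]
Since $0\le U_k\le2^{-k}$, backward induction gives
\begin{equation}\label{eq:mono}
0\le V_h^k-V_h^{k-1}\le2^{-k}\sum_{h'\ge h}\alpha_{h'}.
\end{equation}
Also $0\le V^0\le1$. Thus $0\le\Delta_k\le2^{-k}$ for all $k$.

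The function $\Delta_k$ is determined by $i$, $x$, the levels, $(U_1,\dots,U_k)$, and the tables of the steps \emph{after} $h$. By \eqref{eq:dict}, the tuple $(U_1,\dots,U_k)$ ranges over a fixed set of size at most
\[
\prod_{j\le k}|\cG_j|^{4^{k-j}}\le\exp(3Lm\eps^24^k).
\]

\emph{Step 2: concentration.} A \emph{profile} is a maximal chain in $\{0,\dots,\bar\ell\}^N$ for the coordinatewise order. Each profile has $N\bar\ell+1$ elements, and there are at most $N^{N\bar\ell}$ profiles. Levels only increase, so all vectors of levels that occur in a run lie in one profile.

Fix a profile $\mathfrak p$, a level $\ell\ge2$ and a triple $i$. Write $P=P_i$, and let $\hat P$ be the empirical law of the first $T_\ell$ entries of its table. Put $\lambda_k=\eps4^k/70$, so that $\lambda_k2^{-k}\le1$. For a fixed function $\Delta$ with values in $[0,2^{-k}]$ we have $Pe^{\lambda_k(\Delta-P\Delta)}\le e^{\lambda_k^2\Var_P\Delta}$. Hence the inequality
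\begin{equation}\label{eq:conc}
(\hat P-P)\Delta\le\frac{\eps4^k}{70}\Var_P\Delta+\frac{70\,\theta}{\eps T_\ell}
\end{equation}
fails with probability at most $\exp(-4^k\theta)$.

Condition on the tables of later steps. As the memory, the layers and the vector of levels in $\mathfrak p$ vary, $\Delta_k$ ranges over at most $\exp(4^k(\theta_0-1))$ functions, where $\theta_0=CLm\eps^2$. Let $\theta_{i,\ell}(\mathfrak p)$ be the least $\theta\ge\theta_0$ for which \eqref{eq:conc} holds for all these functions and all $k$. Conditionally, for $t\ge0$,
\[
\PP\big(\theta_{i,\ell}(\mathfrak p)>\theta_0+t\big)\le\sum_{k\ge0}e^{-4^k(1+t)}\le e^{-t}.
\]
Given the later tables, these variables are independent across the triples of one step. Integrating out the tables of steps $1,2,\dots,H$ in turn gives
\[
\EE\exp\Big(\frac12\sum_i\big(\theta_{i,\ell}(\mathfrak p)-\theta_0\big)\Big)\le2^N.
\]
Sum over profiles and apply Jensen's inequality to obtain
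\begin{equation}\label{eq:profile}
\EE\max_{\mathfrak p}\sum_i\theta_{i,\ell}(\mathfrak p)\le N\theta_0+2N\log2+2N\bar\ell\log N\le CL^2Nm\eps^2.
\end{equation}

\emph{Step 3: the potential.} Within one rehearsal, define for $h\in[H+1]$
\[
W^k_h=\sum_{h'<h}\alpha_{h'}(U_1+\dots+U_k)(y_{h'})+V_h^k(s_h,x_{h-1}),\qquad W_h=W_h^J,\qquad D_h^k=W_h-W_h^k.
\]
Then $W_h\in[0,2]$, and $D_h^k\in[0,2^{-k}]$ by \eqref{eq:mono}. Put
\[
\Psi_h=W_h+\eps W_h^2+\eps\sum_{k=0}^J4^k(D_h^k)^2\in[0,5].
\]
After an abandoning visit, set $\Psi=0$ for the rest of the rehearsal.

Consider a visit at step $h$ to a triple $i$ of level $\ell\ge2$. Write $W$ and $D^k$ for $W_{h+1}$ and $D^k_{h+1}$, viewed as functions of $z_h$. The chosen action attains the maximum in \eqref{eq:bellman} for $V^J$, and it is a candidate in the maximum for $V^k$. The integrand for $V^J$ is nonnegative and at least as large as that for $V^k$. We may therefore drop the factor $1-\kappa_i$ and obtain
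\begin{equation}\label{eq:sub}
W_h\le\kappa_i+\hat PW,\qquad D_h^k\le\hat PD^k.
\end{equation}
Up to additive constants that do not depend on $z_h$,
\[
W=\sum_{k=0}^J\Delta_k,\qquad D^k=\sum_{k'>k}\Delta_{k'},\qquad\Delta_0=W-D^0,\qquad\Delta_k=D^{k-1}-D^k\quad(k\ge1).
\]
Let $Q=\eps\Var_PW+\eps\sum_k4^k\Var_PD^k$. The last two identities give $\eps\sum_k4^k\Var_P\Delta_k\le10Q$.

Let $\theta_{i,\ell}=\theta_{i,\ell}(\mathfrak p)$ for a profile $\mathfrak p$ that contains the run. The right-hand side of \eqref{eq:conc} is nonnegative. Summing it over $k$ shows that $(\hat P-P)W$ and every $(\hat P-P)D^k$ are at most
\[
E:=\frac Q7+\frac{70(J+1)\theta_{i,\ell}}{\eps T_\ell}.
\]
The map $w\mapsto w+\eps w^2$ is increasing and $3$-Lipschitz on $[0,2]$. Squaring is increasing and $2^{1-k}$-Lipschitz on $[0,2^{-k}]$. So \eqref{eq:sub} yields
\[
W_h+\eps W_h^2\le PW+\eps(PW)^2+3(E+\kappa_i),\qquad (D_h^k)^2\le(PD^k)^2+2^{1-k}E.
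\]
On the other hand,
\[
P\Psi_{h+1}=PW+\eps(PW)^2+\eps\sum_k4^k(PD^k)^2+Q.
\]
Since $\eps\sum_{k\le J}4^k2^{1-k}\le4$, we conclude that
\begin{equation}\label{eq:drift}
\Psi_h-P\Psi_{h+1}\le7E+3\kappa_i-Q\le\frac1{T_\ell}\Big(\frac{490(J+1)\theta_{i,\ell}}{\eps}+3\beta\Big).
\end{equation}

\emph{Step 4: summation.} The left side of \eqref{eq:drift} is the conditional expected decrease of $\Psi$. The inequality holds on every sample path, so $\theta_{i,\ell}$ need not be adapted. Each triple has at most $2K$ visits at levels $0$ and $1$, where the decrease is at most $5$. It has at most $2^{\ell-1}K\le2T_\ell$ visits at a level $\ell\ge2$. By \eqref{eq:profile} and \eqref{eq:basic},
\[
\EE\sum_r\big(\Psi_1^{(r)}-\Psi_{H+1}^{(r)}\big)\le10KN+C\bar\ell\Big(\frac L\eps\cdot L^2Nm\eps^2+N\beta\Big)\le CL^4n\eps.
\]
Finally, $\Psi_1^{(r)}\ge\tilde V(U^{(r)})$ and $\Psi_{H+1}^{(r)}\le\xi^{(r)}U^{(r)}+(J+2)\eps$. The latter also holds for abandoned rehearsals, because $U^{(r)}\ge0$. As $\EE\,\xi^{(r)}U^{(r)}=\EE\,G^{(r)}U^{(r)}$, the lemma follows.
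\end{proof}

Points $y_1,\dots,y_V$ are \emph{$\delta$-shattered} by $\Phi$ if there are numbers $a_1,\dots,a_V$ such that, for every sign vector $\sigma$, some $f_\sigma\in\Phi$ satisfies $\sigma_k(f_\sigma(y_k)-a_k)\ge\delta$ for all $k$. Let $\fat_\delta$ be the largest such $V$, and define
\[
r_m=\max\Big\{m^{-1/2},\ \sup_{\delta>0}\delta\sqrt{\min\{\fat_\delta,m\}/m}\Big\}.
\]
The next comparison is standard \citep[cf.][]{srebro}.

\begin{lemma}\label{lem:complexity}
With $L'=\log(3m|\cY|)$, we have $r_m\le2\Rad_m$, $\Rad_m\le CL'e_m$ and $e_m\le CL'r_m$.
\end{lemma}
\begin{proof}
Take $V\le m$ points that are $\delta$-shattered, repeat each $\lfloor m/V\rfloor$ times, and fill the sample arbitrarily. Choose $f_\sigma$ according to the signs of the $V$ resulting Rademacher sums. Khintchine's inequality gives $m\Rad_m\ge\delta V\sqrt{\lfloor m/V\rfloor/2}\ge\delta\sqrt{Vm}/2$. Repeating a point at which some $f$ equals $1$ gives $\Rad_m\ge(2m)^{-1/2}$. This proves the first inequality.

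The second is trivial if $e_m\ge1/2$. Otherwise, decompose each $f$ as in Section~\ref{sec:alg}. The maximal inequality for finite classes and \eqref{eq:dict} give
\[
\Rad_m\le\eps+3\sum_j2^{-j}\sqrt{2\log|\cG_j|/m}\le CJ\eps.
\]

For the third, \citet[Lemma 3.5]{alon} implies that, for $0<\delta<1$,
\[
\log\mathcal N(\delta)\le C(1+\fat_{\delta/4})\log^2(2|\cY|/\delta).
\]
If $\delta>4r_m$, then $\fat_{\delta/4}<m$, and so $\fat_{\delta/4}\le16mr_m^2/\delta^2$. Since $mr_m^2\ge1$, we get $\log\mathcal N(\delta)\le Cm(L'r_m)^2/\delta^2$. For $\delta\ge1$ the left side is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Take $|\cX|=1$ and $\alpha_h=1/H$, and divide the risk and the constraint by $2H$.

For (a), replace each reward coordinate by a Bernoulli variable with that mean. This preserves the expected totals. Let $y_h\in\{0,1\}^d$ be the resulting vector, and let $\Phi$ consist of the $d$ coordinates. Then $e_m\le\sqrt{\log(ed)/m}$.

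For (b), let $y_h=i_h$, let $\phi(i)$ be the reward vector of $i$, and take $\Phi=\{(1+\langle v,\phi\rangle)/2:\|v\|\le1\}$ together with one non-constant indicator. Then $|\cY|=N$ and $\Rad_m\le2m^{-1/2}$.

In both cases the rescaled functions are $1$-Lipschitz for $d_\Phi$. Apply Theorem~\ref{thm:upper}, use $m\ge n/N$, and multiply by $2H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:complexity}, it suffices to prove $\cR_n\ge c\,n\,r_m$.

\emph{Step 1: an embedded bandit.} We use a tree with waiting, in the manner of \citet{domingues}. If $S\ge2$, one state is absorbing and the other $S-1$ are live. The first $D=\lceil\log_A(S-1)\rceil\le H/2$ actions deterministically select any desired live state. At each later step, one action waits and the others exit to the absorbing state. At step $H$ all actions exit. An exit emits an observation in $\cY$, and all other observations are null. The number $M$ of exit triples satisfies $M\ge\max\{2,N/8\}$. If $S=H=1$, the exits are the $A$ arms.

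The monitor is faithful. Hence $G^\pi$ is the mixture of the exit laws with weights $q_j(\pi)$, where $q_j(\pi)$ is the probability that $\pi$ takes exit $j$. These weights do not depend on the exit laws.

Let $\mu_0,\mu_1$ be priors on laws on $\cY$, and put $T=64m$. Call the priors \emph{close} if the two induced laws of $T$ conditionally independent draws are within $1/8$ in total variation. Choose a special exit $j^*$ uniformly. Draw its law from $\mu_1$ and all other exit laws from $\mu_0$, independently. We claim that for close priors, every algorithm and every $t\le n$,
\begin{equation}\label{eq:needle}
\EE\,q_{j^*}(\pi_t)\le3/4.
\end{equation}
Let $\PP_0$ be the law with no special exit, and $\PP_j$ the law given $j^*=j$. Let $B_j$ be the event that exit $j$ is used more than $T$ times. The variable that equals $1$ on $B_j$ and $q_j(\pi_t)$ otherwise depends on the table of $j$ only through its first $T$ entries. Hence
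\[
\EE_jq_j(\pi_t)\le\EE_0q_j(\pi_t)+\PP_0(B_j)+1/8.
\]
Averaging over $j$ gives at most $1/M+n/(MT)+1/8\le3/4$, which proves \eqref{eq:needle}.

\emph{Step 2: the term $m^{-1/2}$.} Take $f\in\Phi$ and two points at which it equals $1$ and $0$. Let $\rho(F)=-Ff$ and $\eta^2=1/(2048m)$. Let $\mu_0$ be concentrated on the uniform law on these two points, and $\mu_1$ on the law with $Ff=(1+\eta)/2$. By Pinsker's inequality the relevant total variation is at most $\sqrt{T\eta^2/2}=1/8$. So \eqref{eq:needle} gives $\cR_n\ge n\eta/8$ on some MDP. This also covers every $\delta$ with $\fat_\delta<400$.

\emph{Step 3: large shattered sets.} Let $p=\lfloor\fat_\delta/2\rfloor\ge200$, and let $y_1,\dots,y_{2p}$ be $\delta$-shattered. For laws $F,G$ on these points, take $\sigma$ to be the sign of $F-G$. Then $(F-G)(f_\sigma-f_{-\sigma})\ge2\delta\|F-G\|_1$, so
\begin{equation}\label{eq:l1}
d_\Phi(F,G)\ge\delta\|F-G\|_1.
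\end{equation}
Put $\eta^2=\min\{1,p/(2048m)\}$, so that $T\eta^2\le p/32$. For $\sigma\in\{\pm1\}^p$, let $\nu_\sigma$ give mass $(1+\eta\sigma_k)/(2p)$ to $y_{2k-1}$ and mass $(1-\eta\sigma_k)/(2p)$ to $y_{2k}$.

We use a soft-covering argument \citep{wyner}. Draw a code $\mathcal C$ of $\lceil e^{p/16}\rceil$ independent uniform sign vectors. The density of $\nu_\sigma^{\otimes T}$ with respect to the uniform law has second moment $(1+\eta^2)^T$. By Cauchy--Schwarz,
\[
\EE\Big\|\frac1{|\mathcal C|}\sum_{\tau\in\mathcal C}\nu_\tau^{\otimes T}-2^{-p}\sum_\sigma\nu_\sigma^{\otimes T}\Big\|_1\le\sqrt{\frac{(1+\eta^2)^T}{|\mathcal C|}}\le e^{-p/64}.
\]
Fix a code that meets this bound. Call $\sigma$ \emph{far} if $\langle\tau,\sigma\rangle\le p/2$ for all $\tau\in\mathcal C$. By Hoeffding's inequality, the fraction of sign vectors that are not far is at most $|\mathcal C|e^{-p/8}\le2e^{-p/16}$. Let $\mu_1$ be the law of $\nu_\sigma$ for a uniform codeword $\sigma$, and $\mu_0$ its law for a uniform far $\sigma$. These priors are close, since $e^{-p/64}+2e^{-p/16}\le1/8$.

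For laws on the shattered set, define
\[
\rho(F)=-\delta\max_{\tau\in\mathcal C}\sum_{k=1}^p\tau_k\big(F(y_{2k-1})-F(y_{2k})\big).
\]
By \eqref{eq:l1}, it is $1$-Lipschitz for $d_\Phi$. The formula $G\mapsto\inf_F\{\rho(F)+d_\Phi(F,G)\}$ extends it to a $1$-Lipschitz function of all laws on $\cY$.

The special exit has risk $-\delta\eta$, and every other exit has risk at least $-\delta\eta/2$. On the shattered set $\rho$ is concave. A policy $\pi$ therefore has excess risk at least $\delta\eta(1-q_{j^*}(\pi))/2$. By \eqref{eq:needle}, some MDP has
\[
\cR_n\ge n\delta\eta/8\ge c\,n\,\delta\sqrt{\min\{\fat_\delta,m\}/m}.
\]
Choosing the better of the two constructions, with $\delta$ nearly attaining the supremum in $r_m$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Put $\eta=\sqrt{S^3/(8n)}$ and $q^*=(1+\eta)/2$. The construction has a small parameter $\tau>0$. Below, $o(1)$ refers to $\tau\to0$ with $S$ and $n$ fixed, uniformly over tie-breaking rules.

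\emph{The prior.} For each pair $i\in[S]^2$, draw independent uniform signs $\theta^i(2k)$ for $k\in[S/2]$, and set $\theta^i(2k-1)=-\theta^i(2k)$. Independently, draw a uniform pair $I$. Call a state $s'$ \emph{favoured} if $\theta^I(s')=1$.

At step 1, action $a$ leads to state $a$. At step 2, the state-action pair $i$ leads to $s'$ with probability $(1+\eta\theta^i(s'))/S$. Only step 3 gives a reward. There, action 1 is a \emph{gamble} that pays $0$ or $1/2$ with equal probability, and all other actions pay $0.23$. In a favoured state, the payoff of the gamble is replaced by $1$ with probability $\tau$.

\emph{The risk.} Let $X_q$ be the return when $\tau=0$ and the gamble is taken with probability $q$. Then $-\EE X_q$ decreases in $q$ with slope $0.02$. Since $(1+e^{-1/2})/2>0.8032$ and $e^{-0.23}<0.7946$, the function $\ER_1(X_q)$ increases with slope at least $0.01$. Choose $c_1$ so that the two terms in $\rho(X_q)$ are equal at $q^*$. Then
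\begin{equation}\label{eq:kink}
\rho(X_q)-\rho(X_{q^*})\ge0.01\,|q-q^*|.
\end{equation}

\emph{Optimal policies.} For $\tau>0$, the risk of a policy depends only on $q$ and on the probability $q_+$ of gambling in a favoured state. It is strictly decreasing in $q_+$, and it equals $\rho(X_q)+o(1)$. Every pair puts mass at most $q^*$ on the favoured states, so $q_+\le\min\{q,q^*\}$. Equality can be reached through $I$. By \eqref{eq:kink}, every optimal policy therefore has $q=q^*+o(1)$ and $q_+=q^*+o(1)$.

Suppose that $\theta^i\ne\theta^I$ for all $i\ne I$. This fails with prior probability at most $S^22^{-S/2}<0.01$. Every other pair then puts mass at most $q^*-2\eta/S$ on the favoured states. So, up to probability $o(1)$, an optimal policy uses $I$ and gambles exactly in the favoured states.

\emph{The regret.} Let $(I',\theta')$ be the posterior draw in some episode. Its marginal law is the prior. Outside the exceptional event above, the policy played gambles in the true MDP with probability
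\[
\frac12+\frac\eta2\,O+o(1),\qquad O=\frac1S\sum_{s'}\theta'^{\,I'}(s')\,\theta^{I'}(s')\in[-1,1].
\]
By \eqref{eq:kink}, the expected regret of this episode is at least $0.005\,\eta\,(1-\EE O-0.02)-o(1)$.

To bound $\EE O$, run the same learner in the environment with $\tau=0$. This changes the law of the history $\mathcal H$ by at most $n\tau$ in total variation. On such histories, the likelihoods for $\tau$ and for $0$ differ by a factor in $[(1-\tau)^n,1]$. Up to $o(1)$, we may thus take $I'$ uniform and independent, and $\theta'$ a conditionally independent copy of $\theta$ given $\mathcal H$. Writing $\mathrm I$ for mutual information,
\[
\EE O=\frac2{S^3}\sum_{i,k}\EE\Big[\EE[\theta^i(2k)\mid\mathcal H]^2\Big]+o(1)\le\frac4{S^3}\,\mathrm I(\theta;\mathcal H)+o(1).
\]
The inequality uses Pinsker's inequality and the independence of the signs under the prior.

Only the transition at step 2 depends on $\theta$, and its Kullback--Leibler divergence from the uniform law is at most $\eta^2$. By the chain rule, $\mathrm I(\theta;\mathcal H)\le n\eta^2$, so $\EE O\le1/2+o(1)$. For small enough $\tau$, the Bayesian regret is at least $0.002\,n\eta$. Since $SAH=3S^2$, this is at least $c\sqrt S\cdot\sqrt{SAHn}$.

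For the statement about TOR, let the outcome be the final reward, and let $\Phi$ consist of $y\mapsto y$ and $y\mapsto e^{-y}$. Then $\rho/e$ is $1$-Lipschitz and $e_m=m^{-1/2}$, so Theorem~\ref{thm:upper} applies.
\end{proof}

\end{document}
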